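\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\sj}{\mathsf j}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ran}{\operatorname{ran}}
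\newcommand{\proj}{\operatorname{proj}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\col}[2]{\begin{bmatrix}#1\\#2\end{bmatrix}}

\title[Twisted Fibers in Structured Adaptive LQR]{Twisted Fibers: Sharp Limits on Control Without Identification in Structured Adaptive LQR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
In structured adaptive linear--quadratic regulation, controller identifiability allows the optimal feedback to be learned even though some plant changes are invisible under that feedback. This happens trivially when the invisible directions are the same for every model, since they can then be deleted in advance. We ask whether, with a positive definite input penalty, the invisible subspace can instead turn with the unknown parameter. It can. In one affine family with three inputs, the sets of indistinguishable plants are the pairwise skew lines of the Hopf fibration, and each line has a single optimal gain. We determine the exact extent of this phenomenon. If controller identifiability holds on a set of positive measure, a generic model has at most $m(m-1)/2$ independent invisible directions beyond those common to all models, where $m$ is the number of inputs. The bound becomes $(m-1)(m-2)/2$ when the state matrix is known. The number is also at most $g(g-1)/2$, where $g$ is the dimension of the set of optimal gains. All three bounds are sharp, and none involves the state dimension. For a single input, and for almost every state cost, controller identifiability generically reduces to identifiability of the plant unless the gain is constant. Finally, when the invisible subspace turns, a controller that is told the visible parameter component and discards the rest has linear regret on fixed neighborhoods, while fiber-aware certainty equivalence, which estimates that component inconsistently, has logarithmic regret.
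\end{abstract}

\keywords{Adaptive control, closed-loop identification, controller identifiability, Hopf fibration, linear--quadratic regulator, self-tuning.}

\maketitle

\section{Introduction}\label{sec:intro}
An adaptive controller observes its plant through the loop that it has closed, so different plants may look alike to it. In minimum variance control this does no harm, and the self-tuning regulator can reach the right feedback with a wrong model \cite{AW}. Once inputs are penalized, this property is generally lost, and optimal linear--quadratic regulation (LQR) requires the true parameter \cite{LKS,Polderman}; see also \cite{vS}. Regret bounds put a price on this requirement. The optimal rate is the square root of the horizon when both dynamics matrices are unknown \cite{AS,SF}, and suitable prior information lowers it to a power of the logarithm \cite{CCK,FTM,JP}.

Liu \cite{Liu} located the boundary between these rates for affine model families, building on the obstruction found in \cite{ZS}. The criterion, controller identifiability (CI), asks that parameter directions invisible under optimal feedback have no effect on the optimal gain. Under CI, such directions span an affine fiber of plants with one optimal controller. The policy of \cite{Liu}, fiber-aware certainty equivalence (FCE), computes the invisible subspace once, at a nominal model, and estimates only the complementary component. At a single model with $n$ states, $m$ inputs and state matrix $A$, a fiber of distinct plants has dimension at most $m(n-\rank A)$ \cite[Corollary~2]{Liu}; compare \cite[Theorem~2]{FTM}.

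Subsequent work classifies minimax regret rates on fixed parameter sets for partially observed Gaussian systems \cite{Liu2}. Vignola, Zeilinger and Lee \cite{VZL} prove an $O(\log^2T)$ bound at each model satisfying CI, extend the pointwise dimension bound to singular input penalties, and describe minimum variance families in which every model has a nontrivial fiber. These results do not say how the fibers of different models fit together when all inputs are penalized. In the only example of \cite{Liu} where CI and invisibility coexist on an open set with varying gain, the invisible parameter multiplies an input that no optimal controller uses \cite[Section~6.3]{Liu}. The fibers are parallel, and deleting that parameter leaves an identifiable family.

We ask whether this is always so. If it were, CI would amount, at almost every model, to classical identifiability after an offline reduction of the family. To measure the failure of this reduction, we define the \emph{twist} of a family as the dimension of a generic invisible subspace minus the dimension of the subspace invisible at all models. The paper makes three contributions.

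1) We show that the twist can be positive, and we find its largest possible value in terms of the number of inputs and in terms of the dimension of the set of optimal gains. Twisted fibers first appear with two inputs, or with three if the state matrix is known. The extremal families are built from symmetric and skew-symmetric matrices, and the proof shows that such symmetries are present in every twisted family.

2) We identify two broad settings in which CI generically forces identification of the plant: single-input systems, and arbitrary systems with almost any state cost. Apart from trivial cases, this removes there the hypothesis of a nonsingular state matrix in \cite[Corollary~2]{Liu}.

3) We prove that on a twisted family, discarding the nominal invisible component costs linear regret on every small fixed neighborhood, even if the visible component is known exactly. FCE nevertheless has logarithmic regret, because its regression bias cancels the effect of the discarded component. This removes the term $Tr^4$ from the bound of \cite[Proposition~1]{Liu} at almost every nominal model satisfying CI.

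The question resembles that of cylinder theorems in submanifold geometry \cite{HN}. From that subject we borrow the device of differentiating a field of null directions across its leaves \cite{Ferus}. We also use the classical fact that a trilinear form symmetric in one pair of arguments and skew in another must vanish \cite[Chapter~I]{Kob}. Fibrations by skew affine subspaces are studied in \cite{OT}.

Sections~\ref{sec:problem} and~\ref{sec:main} contain the definitions and statements. Section~\ref{sec:twist} bounds the twist, Section~\ref{sec:FCE} analyzes FCE, and Section~\ref{sec:examples} constructs the extremal families. Two longer arguments are placed in the appendices.

\emph{Notation.} Matrix spaces carry the Frobenius inner product $\ip{\cdot}{\cdot}$. We write $\ran L$ for the range of $L$, $L^\dagger$ for its pseudoinverse, $X^*$ for the conjugate transpose, and $V_{\CC}$ for the complexification of a real space $V$. Real multilinear maps are extended to complex arguments without conjugation. Constants $c,C>0$ may change from line to line.

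\section{Problem Formulation}\label{sec:problem}
\subsection{System model and optimal control}
We use the model of \cite{Liu}. The state $x_t\in\R^n$ is observed, the input is $u_t\in\R^m$, the initial state is fixed, and
\[
 x_{t+1}=A_\theta x_t+B_\theta u_t+w_{t+1},\qquad
 A_\theta=A_0+A[\theta],\quad B_\theta=B_0+B[\theta],
\]
where $A[\cdot]$ and $B[\cdot]$ are known linear maps on $\R^d$. The stage cost is $x^\top Qx+u^\top Ru$ with $Q\succeq0$ and $R\succ0$. The following assumption is in force throughout.

\begin{assumption}\label{ass:main}
The parameter domain $\Theta\subseteq\R^d$ is open and connected. For every $\theta\in\Theta$, the pair $(A_\theta,B_\theta)$ is stabilizable and $(Q^{1/2},A_\theta)$ is observable. The noise is i.i.d., with a law that does not depend on $\theta$, zero mean, and finite covariance $W\succ0$.
\end{assumption}

Let $P_\theta\succ0$ be the stabilizing Riccati solution, and put
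\[
 S_\theta=R+B_\theta^\top P_\theta B_\theta,\quad
 K_\theta=S_\theta^{-1}B_\theta^\top P_\theta A_\theta,\quad
 F_\theta=A_\theta-B_\theta K_\theta,\quad
 \Lambda_\theta=P_\theta F_\theta.
\]
The optimal feedback is $u=-K_\theta x$. It is characterized by Schur stability of $F_\theta$ together with
\begin{equation}\label{eq:DARE}
 P_\theta=Q+K_\theta^\top RK_\theta+F_\theta^\top P_\theta F_\theta,
 \qquad RK_\theta=B_\theta^\top\Lambda_\theta.
\end{equation}
The linearization $X\mapsto X-F_\theta^\top XF_\theta$ of the Riccati equation is invertible. Hence these matrices are real analytic in $\theta$, and jointly in $(\theta,Q)$ for $Q\succ0$. The regret $R_T^\pi(\theta)$ is the expected cost of a policy $\pi$ over $T$ steps, minus the least expected cost $V_T^\star(\theta)$ attainable when $\theta$ is known.

\subsection{Invisible subspaces and their twist}
For a gain $K$, let $\cZ_Kv=A[v]-B[v]K$. Write $\cZ_\theta=\cZ_{K_\theta}$ and $\cN_\theta=\ker\cZ_\theta$. The \emph{fiber} $\theta+\cN_\theta$ consists of the parameters that cannot be told from $\theta$ under the feedback $K_\theta$. Following \cite{Liu}, \emph{CI holds at $\theta$} if $\cN_\theta\subseteq\ker DK_\theta$. The plant is \emph{identifiable at $\theta$} if $\cN_\theta$ equals the space $\cD=\{v:A[v]=0,\ B[v]=0\}$ of redundant directions. Identifiability implies CI.

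We need three facts from \cite[Lemmas~2 and~3]{Liu}. First, $DP_\theta[h]$ is the unique solution of
\begin{equation}\label{eq:DP}
 DP_\theta[h]-F_\theta^\top DP_\theta[h]F_\theta
 =\Lambda_\theta^\top\cZ_\theta h+(\Lambda_\theta^\top\cZ_\theta h)^\top .
\end{equation}
Second, if CI holds at $\theta$, then
\begin{equation}\label{eq:harmless}
 B[v]^\top\Lambda_\theta=0\qquad\text{for all }v\in\cN_\theta.
\end{equation}
Third, if CI holds at $\theta$, then
\begin{equation}\label{eq:exact}
 K_{\theta+v}=K_\theta\qquad\text{whenever }v\in\cN_\theta\text{ and }\theta+v\in\Theta.
\end{equation}

Call $\theta$ \emph{regular} if each of the linear maps
\[
 K_\theta,\qquad DK_\theta,\qquad \cZ_\theta,\qquad (\cZ_\theta,DK_\theta),\qquad
 v\mapsto\bigl(\cZ_\theta v,\ B[v]DK_\theta[\cdot]\bigr)
\]
has its largest rank over $\Theta$. By analyticity, the regular parameters form an open set with null complement. CI holds at $\theta$ exactly when the third and fourth maps have equal rank. It therefore holds at all regular parameters or at none. In the first case we say that CI is \emph{persistent}. Equivalently, CI holds on a set of positive measure.

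\begin{definition}
Let $\cN_*=\bigcap_{\theta\in\Theta}\cN_\theta$. The \emph{twist} and the \emph{gain dimension} of the family are
\[
 \tau=\min_{\theta\in\Theta}\dim\cN_\theta-\dim\cN_*,
 \qquad g=\max_{\theta\in\Theta}\rank DK_\theta.
\]
\end{definition}

Both extrema are attained at every regular parameter. Under persistent CI, the gain derivative vanishes identically along $\cN_*$, so these directions can be dropped before any data are collected. If $\tau=0$, the remaining family is identifiable almost everywhere. If $\tau>0$, it is identifiable nowhere, and which parameter combinations are invisible depends on the unknown plant.

\section{Main Results}\label{sec:main}
\subsection{Sharp bounds on the twist}
\begin{theorem}\label{thm:twist}
Suppose CI is persistent. Then:
\begin{enumerate}
\item $\tau\le\binom g2$.
\item $\tau\le\binom m2$.
\item If the state matrix is known, that is, $A[\cdot]=0$, then $\tau\le\binom{m-1}2$.
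\end{enumerate}
The first bound is attained for every $g\ge1$, and the other two for every $m\ge2$. The attaining families have $Q\succ0$ and $\cN_*=\{0\}$, and they satisfy CI at every $\theta\in\R^d$.
\end{theorem}

The inequalities are proved in Section~\ref{sec:twist}, and their sharpness in Section~\ref{sec:examples}.

\begin{remark}
The input penalty is essential. For the scalar plant $x_{t+1}=ax_t+bu_t+w_{t+1}$ with $a,b$ unknown and $R=0$, the gain is $a/b$ and the fibers are lines through the origin \cite{AW,VZL}. There $m=g=\tau=1$, which violates the first two bounds.
\end{remark}

\subsection{When CI forces identification of the plant}
\begin{corollary}\label{cor:single}
Suppose $m=1$ and $K_\theta$ is not constant on $\Theta$. At every regular parameter, CI holds if and only if the plant is identifiable.
\end{corollary}

\begin{proof}
If CI holds at a regular $\theta$, it is persistent, and Theorem~\ref{thm:twist} gives $\cN_\theta=\cN_*$. For $v\in\cN_*$ we have $B[v]K_{\theta'}=A[v]$ for all $\theta'\in\Theta$. A nonzero column $B[v]$ would determine $K_{\theta'}$. Hence $B[v]=0$, and then $A[v]=0$.
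\end{proof}

With several inputs, control without identification requires a cost matched to the structure of the plant.

\begin{theorem}\label{thm:generic}
Fix $R\succ0$ and an affine family in which $A_\theta$ is not identically zero. For almost every pair $(\theta,Q)$ with $\theta\in\Theta$ and $Q\succ0$, CI holds at $\theta$ if and only if the plant is identifiable at $\theta$.
\end{theorem}

Appendix~\ref{app:generic} gives the proof.

\begin{remark}
For noise with finite location Fisher information and $DK_{\theta_0}\ne0$, the minimax regret over a ball of radius proportional to $T^{-1/4}$ about $\theta_0$ has order $\log T$ if CI holds at $\theta_0$, and order $\sqrt T$ otherwise \cite[Theorem~1]{Liu}. In the settings of Corollary~\ref{cor:single} and Theorem~\ref{thm:generic}, the choice between these rates is thus generically made by the rank of $\cZ_{\theta_0}$ alone, even if every state matrix in the family is singular.
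\end{remark}

\subsection{Regret on fixed neighborhoods}
Fix a known nominal parameter $\theta_0$. Let $\cM=\cN_{\theta_0}^\perp$, and let $\Theta(r)$ be the closed ball of radius $r$ about $\theta_0$. Write $\theta-\theta_0=\mu+\nu$, with visible component $\mu\in\cM$ and invisible component $\nu\in\cN_{\theta_0}$. FCE, recalled in Section~\ref{sec:FCE}, applies the gains $K_{\theta_0+\widehat\mu_j}$ for successive estimates $\widehat\mu_j\in\cM$. We compare it with the \emph{visible oracle}, which is told $\mu$ and applies $K_{\theta_0+\mu}$.

\begin{theorem}\label{thm:regret}
Suppose CI holds at a regular parameter $\theta_0$. There are $r_0,c,C>0$ such that the following hold for $0<r\le r_0$ and $T\ge1$.
\begin{enumerate}
\item The worst-case regret of the visible oracle over $\Theta(r)$ is at most $C$ if $\tau=0$, and at least $cTr^4-C$ if $\tau>0$.
\item For every value of $\tau$, FCE with projection radius $2r$ satisfies
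\[
 \sup_{\theta\in\Theta(r)}R_T^{\mathrm{FCE}}(\theta)\le C\bigl[1+\log(1+Tr^2)\bigr].
\]
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{sec:FCE}. Rates logarithmic or polylogarithmic in $T$ are known for other policies under Gaussian noise \cite{Liu2,VZL}. The point of part~2 is that the fixed projection of FCE survives twisting, with only two noise moments, although part~1 shows that its intended target $\mu$ is the wrong one.

\section{Upper Bounds on the Twist}\label{sec:twist}
In this section CI is persistent and $\theta$ is regular. We drop the subscript $\theta$ and write $\dot K[h]=DK_\theta[h]$, and likewise for other matrices.

\subsection{Motion of the invisible subspace}
Define
\[
 y=\col K\Lambda,\qquad
 M=\begin{bmatrix}R&-B^\top\\B&P^{-1}\end{bmatrix},\qquad
 J(v)=\begin{bmatrix}0&-B[v]^\top\\B[v]&0\end{bmatrix}.
\]
The matrix $J(v)$ is skew-symmetric. Since $R\succ0$ and $P\succ0$,
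\begin{equation}\label{eq:positive}
 \ip{Mt}{t}>0\qquad\text{for every nonzero real matrix $t$ with $m+n$ rows}.
\end{equation}
By \eqref{eq:DARE}, the upper and lower blocks of $My$ are $0$ and $A$. Differentiation gives
\begin{equation}\label{eq:Dy}
 M\dot y[h]=\col{B[h]^\top\Lambda}{\cZ h+P^{-1}\dot P[h]F}.
\end{equation}

\begin{lemma}\label{lem:transport}
For $v\in\cN$ and $h\in\R^d$, the equation $\cZ h'=B[v]\dot K[h]$ has a solution $h'\in\R^d$. Every solution satisfies
\[
 \dot P[h']=0,\qquad B[h']^\top\Lambda=-B[v]^\top\dot\Lambda[h],\qquad
 M\dot y[h']=J(v)\dot y[h].
\]
In particular, $B[v]\dot K[h]=0$ implies $J(v)\dot y[h]=0$.
\end{lemma}

\begin{proof}
The rank of $\cZ$ is locally constant, so $v$ extends to an analytic field $v(\theta')\in\cN_{\theta'}$ near $\theta$. Differentiating $\cZ v=0$ shows that $h'=\dot v[h]$ is a solution. Differentiating \eqref{eq:harmless} gives the second identity for this solution. Other solutions differ from it by elements of $\cN$, so \eqref{eq:harmless} extends the identity to them. Next, $\Lambda^\top\cZ h'=\Lambda^\top B[v]\dot K[h]=0$, and \eqref{eq:DP} gives $\dot P[h']=0$. The third identity now follows from \eqref{eq:Dy}. For the last claim, take $h'=0$.
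\end{proof}

Introduce the following subspaces of $\R^{(m+n)\times n}$:
\begin{align*}
 \cT&=\{\dot y[h]:h\in\R^d\},&
 \cT_0&=\{t\in\cT:J(v)t=0\text{ for all }v\in\cN\},\\
 \cW&=\operatorname{span}\{J(v)t:v\in\cN,\ t\in\cT\},&
 \cT_1&=M^{-1}\cW.
\end{align*}
Lemma~\ref{lem:transport} says that $\cT_1\subseteq\cT$.

\begin{lemma}\label{lem:split}
\begin{enumerate}
\item If $v\in\cN$, $t\in\cT$ and $J(v)t\perp\cT$, then $J(v)t=0$.
\item $\R^{(m+n)\times n}=\cT_1\oplus\cW^\perp$ and $\cT=\cT_1\oplus\cT_0$.
\item An element of $\cW$ with zero lower block is zero.
\end{enumerate}
\end{lemma}

\begin{proof}
For part~1, the matrix $t'=M^{-1}J(v)t$ lies in $\cT$. Thus $\ip{Mt'}{t'}=0$, and $t'=0$ by \eqref{eq:positive}. For part~2, \eqref{eq:positive} gives $\cT_1\cap\cW^\perp=\{0\}$, and the dimensions are complementary. Skewness of $J(v)$ and part~1 give $\cT\cap\cW^\perp=\cT_0$. For part~3, Lemma~\ref{lem:transport} and linearity show that each element of $\cW$ has blocks $B[h']^\top\Lambda$ and $\cZ h'$ for some $h'$. Apply \eqref{eq:harmless}.
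\end{proof}

Each $v\in\cN$ defines a skew-symmetric form on $\R^d$,
\[
 \omega_v(h,k)=\ip{J(v)\dot y[h]}{\dot y[k]}.
\]
By Lemmas~\ref{lem:transport} and~\ref{lem:split},
\begin{equation}\label{eq:radical}
 \omega_v(h,\cdot)=0\iff J(v)\dot y[h]=0\iff B[v]\dot K[h]=0.
\end{equation}
These forms are computed at one parameter, but they detect the twist of the whole family.

\begin{proposition}\label{prop:omega}
The kernel of the linear map $v\mapsto\omega_v$ on $\cN$ is $\cN_*$.
\end{proposition}

\begin{proof}
By \eqref{eq:radical}, the kernel is $\cN^0_\theta=\{v\in\cN_\theta:B[v]DK_\theta[\cdot]=0\}$. If $v\in\cN_*$, differentiating $\cZ_{\theta'}v=0$ with $v$ fixed gives $v\in\cN^0_\theta$.

For the converse, regularity makes $\cN^0$ an analytic vector bundle near $\theta$. Let $v(\cdot)$ be a section. Then $\cZ\dot v[h]=B[v]\dot K[h]=0$, so $\dot v[h]\in\cN$. Moreover, $J(v)\dot y[k]=0$ on a neighborhood, and differentiation along $h$ gives
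\[
 J(\dot v[h])\dot y[k]=-J(v)D^2y[h,k].
\]
The trilinear form $\sigma(h,k,l)=\omega_{\dot v[h]}(k,l)$ is therefore symmetric in $(h,k)$ and skew in $(k,l)$. A cyclic shift of its arguments changes its sign, and three shifts give $\sigma=-\sigma$. Thus $\dot v[h]\in\cN^0$, at $\theta$ and at all nearby parameters. A subbundle containing the derivatives of its sections is locally constant. Hence each $v\in\cN_\theta^0$ satisfies $\cZ_{\theta'}v=0$ on an open set, and by analyticity on $\Theta$.
\end{proof}

\subsection{Symmetry of invisible input perturbations}
Let $U\subseteq\R^m$ be spanned by the columns of the upper blocks of the elements of $\cT_1$. For $v\in\cN$, the condition $B[v]U=0$ is equivalent to $J(v)\cT_1=0$ by \eqref{eq:radical}, and hence to $J(v)\cT=0$ by Lemma~\ref{lem:split}. Proposition~\ref{prop:omega} therefore gives
\begin{equation}\label{eq:U}
 \tau=\dim\{B[v]|_U:v\in\cN\}.
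\end{equation}
This bound still involves the state dimension, since $B[v]$ has $n$ rows. The next lemma removes that dependence.

\begin{lemma}\label{lem:symmetry}
There are matrices $\alpha_1,\ldots,\alpha_l\in\R^{m\times n}$ whose ranges span $U$, and signs $\epsilon_i\in\{-1,1\}$, such that
\[
 (B[v]\alpha_i)^\top=\epsilon_iB[v]\alpha_i\qquad\text{for all }v\in\cN.
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection onto $\cT_1$ along $\cW^\perp$. Since $J(v)\Pi Y\in\cW$, we have
\[
 \ip{J(v)\Pi Y}{Y'}=\ip{J(v)\Pi Y}{\Pi Y'},
\]
which is skew in $(Y,Y')$. For $X\in\R^{n\times n}$, let $Y_X$ have upper block $0$ and lower block $X$, and let $\alpha(X)$ be the upper block of $\Pi Y_X$. Then $\ip{B[v]\alpha(X)}{X'}$ is skew in $(X,X')$.

The matrices $\Pi Y_X$ fill $\cT_1$. Otherwise, as $\dim\cW=\dim\cT_1$, some nonzero element of $\cW$ would be orthogonal to all of them. It would then be orthogonal to all $Y_X$, contrary to Lemma~\ref{lem:split}(3).

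With $e_1,\ldots,e_n$ the standard basis, define $\alpha_{ij}\in\R^{m\times n}$ by $\alpha_{ij}\eta=\alpha(\eta e_j^\top)e_i$. The ranges of these matrices span $U$, and skewness reads $B[v]\alpha_{ij}=-(B[v]\alpha_{ji})^\top$. The matrices $\alpha_{ij}+\alpha_{ji}$ and $\alpha_{ij}-\alpha_{ji}$ have the required properties.
\end{proof}

Let $U_0=\bigcap_{v\in\cN}\ker B[v]$ be the space of inputs unaffected by invisible perturbations.

\begin{lemma}\label{lem:count}
We have $\tau\le\binom{m-\dim U_0+1}2$. If $\tau>\binom m2$, then $U_0=\{0\}$, $U=\R^m$, and $\rank B[v]=1$ for some $v\in\cN_{\CC}$.
\end{lemma}

\begin{proof}
Put $U_i=U_{i-1}+\ran\alpha_i$ and $k_i=\dim U_i-\dim U_{i-1}$, discarding the indices with $k_i=0$. Let
\[
 \cB_i=\{B[v]:v\in\cN,\ B[v]U_i=0\}.
\]
By \eqref{eq:U}, $\tau=\dim\cB_0-\dim\cB_l$. The map $\Delta\mapsto\Delta\alpha_i$ on $\cB_{i-1}$ has kernel $\cB_i$. Its values are symmetric or skew matrices, according to $\epsilon_i$, and they vanish on $\alpha_i^{-1}(U_{i-1})$, a subspace of codimension $k_i$. They are thus forms on a space of dimension $k_i$. Consequently
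\[
 \tau\le\sum_{i=1}^l\binom{k_i+1}2\le\binom{k_1+\cdots+k_l+1}2,
\]
which proves the first claim.

Suppose $\tau>\binom m2$. Then $\sum_ik_i=m$, so $U_0=\{0\}$, $U=\R^m$ and $\cB_l=\{0\}$. Write $k=k_l$. The same count for the first $l-1$ steps gives
\[
 \dim\cB_{l-1}>\binom m2-\binom{m-k+1}2=\sum_{j=1}^{k-1}(m-j)\ge\binom k2.
\]
Hence $\epsilon_l=1$, and $\cB_{l-1}\alpha_l$ is cut out of the symmetric $k\times k$ matrices by at most $k-1$ linear equations. Evaluated at $\xi\xi^\top$, these become at most $k-1$ homogeneous quadratic equations in $\xi\in\CC^k$, which have a nonzero solution. So $\rank(\Delta\alpha_l)=1$ for some $\Delta\in(\cB_{l-1})_{\CC}$. Since $\Delta U_{l-1}=0$ and $U_{l-1}+\ran\alpha_l=\R^m$, also $\rank\Delta=1$.
\end{proof}

Lemma~\ref{lem:count} already gives $\tau\le\binom{m+1}2$. The sharp bound needs an obstruction that comes from second derivatives of the invisible field.

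\begin{lemma}\label{lem:obstruction}
If $U_0=\{0\}$ and $U=\R^m$, then no $v\in\cN_{\CC}$ has $\rank B[v]=1$.
\end{lemma}

This lemma is proved in Appendix~\ref{app:obstruction}.

\begin{proof}[Proof of the inequalities in Theorem~\ref{thm:twist}]
By \eqref{eq:radical}, each $\omega_v$ is a skew form on $\R^d/\ker DK_\theta$, which has dimension $g$. Proposition~\ref{prop:omega} gives part~1. Lemmas~\ref{lem:count} and~\ref{lem:obstruction} give part~2.

For part~3, every $v\in\cN$ satisfies $B[v]K=0$, so $\ran K\subseteq U_0$. If $\rank K\ge2$, apply Lemma~\ref{lem:count}. If $\rank K=0$, regularity makes the gain vanish identically, so $g=\tau=0$. If $\rank K=1$, write $K=a\rho$ near $\theta$, with a smooth column $a$ and a smooth row $\rho$. Then $B[v]a=0$ and $B[v]\dot K[h]=B[v]\dot a[h]\rho$. By \eqref{eq:radical}, all the forms $\omega_v$ descend to the quotient of $\R^d$ by $\{h:\dot a[h]\in\R a\}$. This quotient has dimension at most $m-1$, and Proposition~\ref{prop:omega} applies.
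\end{proof}

\section{Certainty Equivalence on Twisted Families}\label{sec:FCE}
\subsection{The policy}
We use the version of FCE in \cite[Remark~3]{Liu}, with radius $2r\le1$. Write $K^0=K_{\theta_0}$ and $\cL_K=\cZ_K|_{\cM}$. Starting from $\widehat\mu_0=0$, epoch $j$ applies $K_j=K_{\theta_0+\widehat\mu_j}$ for $N_j=2^j\lceil r^{-2}\rceil$ steps. The closed-loop matrix $G_j=A_\theta-B_\theta K_j$ is estimated by least squares from the last $N_j-1$ transitions. Let $\widehat G_j$ be the projection of this estimate onto a fixed ball containing all nearby closed-loop matrices. The update is
\[
 \widehat\mu_{j+1}=\proj_{\{\eta\in\cM:\norm\eta\le2r\}}
 \cL_{K_j}^\dagger\bigl(\widehat G_j-A_{\theta_0}+B_{\theta_0}K_j\bigr).
\]

We quote the following estimates from \cite[Lemmas~4, 5, 7 and~9, and Appendix~D]{Liu}. They hold for small $r_0$, uniformly over $r\le r_0$ and $\theta\in\Theta(r)$.
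\begin{enumerate}
\item[(a)] For $K$ near $K^0$, the map $\cL_K$ is injective and $\lVert\cL_K^\dagger\rVert\le C$.
\item[(b)] $\E\lVert\widehat G_j-G_j\rVert^2\le C/N_j$.
\item[(c)] Under any causal switching among the gains $K_{\theta_0+\eta}$ with $\eta\in\cM$ and $\norm\eta\le2r_0$, we have $\sup_t\E\norm{x_t}^2\le C$. Given the history at time $s$, the conditional expectation of $\sum_{t=s}^{s+N-1}\norm{x_t}^2$ is at most $C(N+\norm{x_s}^2)$.
\item[(d)] $|V_T^\star(\theta)-T\tr(P_\theta W)|\le C$.
\end{enumerate}
For both FCE and the visible oracle, the Bellman identity with (c) and (d) yields
\begin{equation}\label{eq:loss}
 \Bigl|R_T^\pi(\theta)-\sum_{t<T}\E\,(u_t+K_\theta x_t)^\top S_\theta(u_t+K_\theta x_t)\Bigr|\le C.
\end{equation}

\subsection{Regret bounds}
\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Choose $r_0$ so small that $\Theta(2r_0)$ consists of regular parameters. CI holds at all of them.

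For part~1, suppose first that $\tau=0$. Then $\nu\in\cN_*\subseteq\cN_\theta$, so \eqref{eq:exact} gives $K_{\theta_0+\mu}=K_\theta$, and \eqref{eq:loss} bounds the regret.

Now let $\tau>0$, and use the notation of Section~\ref{sec:twist} at $\theta_0$. By Proposition~\ref{prop:omega}, \eqref{eq:radical} and CI, there are unit vectors $v\in\cN$ and $h\in\cM$ with $J(v)\dot y[h]\ne0$. Extend $v$ to an invisible field and put $h'=\dot v[h]$. Then $\dot y[h']$ is a nonzero element of $\cT_1$, so it lies outside $\cT_0$, and \eqref{eq:radical} gives $\dot K[h']\ne0$. Differentiating $\dot K[v]=0$ along $h$ shows that $D^2K[v,h]=-\dot K[h']\ne0$. Since $K_{\theta_0+sv}=K^0$,
\[
 K_{\theta_0+sh+sv}-K_{\theta_0+sh}=s^2D^2K[v,h]+O(s^3).
\]
At $\theta=\theta_0+r(h+v)/2$, the gain error of the oracle is therefore at least $cr^2$. As $\E x_tx_t^\top\succeq W$ for $t\ge1$, \eqref{eq:loss} gives the lower bound.

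For part~2, we identify the point that FCE really estimates. The rank of $\cZ_\theta$ is $\dim\cM$, so (a) gives $\ran\cL_{K_\theta}=\ran\cZ_\theta$. Put
\[
 \mu^\star=\cL_{K_\theta}^\dagger\cZ_\theta(\theta-\theta_0),
 \qquad \nu^\star=\theta-\theta_0-\mu^\star\in\cN_\theta.
\]
Thus $\theta_0+\mu^\star$ is the point where the fiber of the true parameter meets $\theta_0+\cM$. By \eqref{eq:exact}, $K_{\theta_0+\mu^\star}=K_\theta$. Also $\mu^\star-\mu=-\cL_{K_\theta}^\dagger\bigl(B[\nu](K_\theta-K^0)\bigr)$ has norm $O(r^2)$. For small $r_0$ we therefore have $\norm{\mu^\star}\le2r$ and $\norm{\nu^\star}\le3r$.

Because $\cZ_\theta\nu^\star=0$,
\[
 G_j-A_{\theta_0}+B_{\theta_0}K_j=\cL_{K_j}\mu^\star-B[\nu^\star](K_j-K_\theta),
\]
and $\norm{K_j-K_\theta}\le C\norm{\widehat\mu_j-\mu^\star}$. The projection set contains $\mu^\star$, so (a) gives
\[
 \norm{\widehat\mu_{j+1}-\mu^\star}\le Cr\norm{\widehat\mu_j-\mu^\star}+C\lVert\widehat G_j-G_j\rVert.
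\]
Let $a_j=N_j\E\norm{\widehat\mu_j-\mu^\star}^2$. Then $a_0\le8$, and (b) gives $a_{j+1}\le Cr^2a_j+C$. Reducing $r_0$ makes the sequence $a_j$ uniformly bounded. By (c) and the deterministic bound $\norm{K_j-K_\theta}\le Cr$, epoch $j$ contributes at most $Ca_j+Cr^2\le C$ to the sum in \eqref{eq:loss}. At most $1+\log_2(1+Tr^2)$ epochs start before time $T$.
\end{proof}

The proof shows that $\widehat\mu_j\to\mu^\star$ in mean square. Wherever the oracle has the wrong gain, $\mu^\star\ne\mu$, so FCE is inconsistent for the visible component and consistent for the controller.

\section{Illustrations}\label{sec:examples}
The three families below complete the proof of Theorem~\ref{thm:twist}. In each, $m\ge2$, and the parameter is a matrix $X$ ranging over a linear space.

\subsection{Skew-symmetric input matrices and the Hopf fibration}\label{sec:skew}
Let $n=m$, let $e\in\R^m$ be a unit vector, and fix $0<\beta<1$. For an unknown skew-symmetric matrix $X$, take
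\[
 A_X=\beta(I+X)ee^\top,\qquad B_X=X,\qquad Q=I-\beta^2ee^\top,\qquad R=I.
\]
Put $f=(I-X)^{-1}e$, so that $Xf=f-e$ and $e^\top f=\norm f^2\le1$. We claim that
\[
 P_X=I,\qquad K_X=\beta(e-f)e^\top,\qquad F_X=\beta fe^\top.
\]
Indeed, $A_X-XK_X=\beta(e+Xf)e^\top=F_X$ and $X^\top F_X=K_X$. The Bellman identity in \eqref{eq:DARE} follows from $\norm{e-f}^2+\norm f^2=1$. The only nonzero eigenvalue of $F_X$ is $\beta\norm f^2<1$.

For a skew-symmetric direction $v$,
\[
 \cZ_Xv=\beta vfe^\top,\qquad DK_X[v]=-\beta(I-X)^{-1}vfe^\top.
\]
Hence CI holds everywhere, with $\cN_X=\{v:vf=0\}$. This is the space of skew-symmetric matrices on $f^\perp$, and $g=m-1$. The vectors $f$ span $\R^m$, because at $X=0$ we have $f=e$ and $Df[v]=ve$. Thus $\cN_*=\{0\}$ and $\tau=\binom{m-1}2=\binom g2$.

For $m=3$, write $Xu=\theta\times u$ and take $e=(0,0,1)^\top$. Then
\[
 f=\frac{e+\theta\times e+\theta_3\theta}{1+\norm\theta^2},
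 \qquad \frac{f_1+if_2}{f_3}=\frac{\theta_1+i\theta_2}{\theta_3+i}.
\]
The relation $e^\top f=\norm f^2$ determines $f$ from its direction, so the fibers are the lines
\[
 \theta_1+i\theta_2=\zeta(\theta_3+i),\qquad\zeta\in\CC.
\]
They fill $\R^3$, and no two are parallel. They are the central projections of the circles of the Hopf fibration \cite{OT}. Optimal feedback reveals which line contains the plant and nothing more, and the line determines the optimal feedback.

\subsection{A known state matrix}
Keep $X$, $e$ and $f$ as above. Let the state be $(z,\xi,\eta)\in\R\times\R^m\times\R$. With noise omitted, the dynamics and costs are
\[
 z^+=0,\quad \xi^+=ez+Xu,\quad \eta^+=\frac{e^\top u-2z}{\sqrt2},
 \qquad Q=I,\quad R=I-\tfrac12ee^\top.
\]
The state matrix is known and nilpotent. An input affects no state beyond the next one, so the optimal feedback minimizes
\[
 u^\top Ru+\norm{\xi^+}^2+(\eta^+)^2=\norm{u-ez}^2+\norm{ez+Xu}^2+z^2.
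\]
This gives $(I-X^2)u=(I+X)ez$, that is, $u=fz$. A direction $v$ is invisible exactly when $vf=0$, and then $Df[v]=0$. As before, CI holds everywhere, $\cN_*=\{0\}$, and $\tau=\binom{m-1}2$.

\subsection{Symmetric uncertainty and the largest twist}
Let $X$ be an unknown symmetric matrix of order $m+1$, and partition the identity as $I_{m+1}=[E\ \ e]$, with $e$ its last column. Let the state be $(z,\xi)\in\R^2\times\R^{m+1}$. With noise omitted, take
\[
 z^+=0,\qquad \xi^+=X(Eu+ez_1)+ez_2,\qquad Q=I,\quad R=I.
\]
Again the state matrix is nilpotent, and the optimal input minimizes $\norm u^2+\norm{\xi^+}^2$. Put $a=Eu+ez_1$. The optimality condition is $E^\top(a+X\xi^+)=0$, so $a+X\xi^+=\lambda e$ for a real $\lambda$. Together with $\xi^+-Xa=z_2e$, this reads $(I-iX)(a+i\xi^+)=(\lambda+iz_2)e$. Therefore
\[
 a=\re\bigl[(\lambda+iz_2)\phi\bigr],\qquad \phi=(I-iX)^{-1}e.
\]
The scalar $\lambda$ is fixed by $e^\top a=z_1$, because $\re e^\top\phi=e^\top(I+X^2)^{-1}e>0$. Hence the gain is a smooth function of $\phi$, and $\lambda+iz_2$ takes every complex value as $z$ varies.

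Under this feedback, a symmetric direction $v$ changes $\xi^+$ by $va$. It is thus invisible exactly when $v\phi=0$. In that case $D\phi[v]=i(I-iX)^{-1}v\phi=0$, so CI holds everywhere.

The real and imaginary parts of $\phi$ are $(I+X^2)^{-1}e$ and $(I+X^2)^{-1}Xe$. They span a plane unless $e$ is an eigenvector of $X$. Generically, then, $\cN_X$ is the space of symmetric matrices on a subspace of dimension $m-1$. At $X=0$ the derivatives $D\phi[v]=ive$ span $\CC^{m+1}$, so $\cN_*=\{0\}$. We conclude that $\tau=\binom m2$. In particular, two inputs suffice for twisting.

\section{Conclusion}\label{sec:conclusion}
Controller identifiability can hold throughout a family in which no plant is identifiable and no parameter can be deleted, even when every input is penalized. The number of invisible directions that move with the plant is at most $\binom m2$, and at most $\binom g2$, and both values occur. Such families need at least two inputs and a cost matched to their structure. On them, certainty equivalence over a fixed slice of the parameter space tunes itself to the right controller through a wrong model, as in minimum variance control. We have not classified the extremal families. Lemma~\ref{lem:symmetry} suggests asking whether all of them derive from the symmetric and skew-symmetric constructions above.

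\appendix
\section{The Rank-One Obstruction}\label{app:obstruction}
\begin{proof}[Proof of Lemma~\ref{lem:obstruction}]
Suppose $v\in\cN_{\CC}$ and $B[v]=pq^\top$, with nonzero $p\in\CC^n$ and $q\in\CC^m$. We construct an antilinear map whose square is a negative scalar at all nearby parameters with gain $K$. We then find a variation that keeps the gain fixed and violates this property.

Lemma~\ref{lem:transport} extends to complex $v$ and $h$ by bilinearity. The space of row vectors
\[
 \cR=\{q^\top\dot K[h]:h\in\CC^d\}
\]
is nonzero because $U=\R^m$. For $\kappa\in\cR$, choose $h_\kappa\in\CC^d$, linear in $\kappa$, with $\cZ h_\kappa=p\kappa$.

Let $\cS$ be the set of parameters near $\theta$ with optimal gain $K$. By the constant rank theorem, $\cS$ is a submanifold with tangent space $\ker DK_\theta$ at $\theta$, and $\ran DK_{\theta'}$ is the same for all $\theta'\in\cS$. The map $\cZ_{\theta'}$ is also constant on $\cS$. So the same $\cN$, $v$, $\cR$ and $h_\kappa$ serve at each point of $\cS$. By Lemma~\ref{lem:transport},
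\begin{equation}\label{eq:Psi}
 B[h_\kappa]^\top\Lambda_{\theta'}=-q\,\Psi_{\theta'}(\kappa),\qquad\theta'\in\cS,
\end{equation}
where $\Psi_{\theta'}(\kappa)=p^\top D\Lambda_{\theta'}[h]$ for any $h$ with $q^\top DK_{\theta'}[h]=\kappa$. Equation \eqref{eq:Psi} shows that $\Psi_{\theta'}$ is well defined and linear. Put $\sj_{\theta'}\kappa=\overline{\Psi_{\theta'}(\kappa)}$.

\emph{Step 1: $\sj_{\theta'}$ maps $\cR$ to itself, and its square is a negative scalar.}
We compute at an arbitrary point of $\cS$. Direct multiplication gives
\begin{equation}\label{eq:Minv}
 M^{-1}=\begin{bmatrix}\Gamma_1&\Gamma_2\\-\Gamma_2^\top&\Gamma_3\end{bmatrix},
\end{equation}
with $\Gamma_1=S^{-1}\succ0$, $\Gamma_2=S^{-1}B^\top P$ and $\Gamma_3=(P^{-1}+BR^{-1}B^\top)^{-1}\succ0$. Set $a=q^\top\Gamma_1\bar q>0$, $b=p^\top\Gamma_3\bar p>0$ and $c=q^\top\Gamma_2\bar p$.

The graph of $\Psi$ consists of the pairs $(\kappa,\psi)=(q^\top\dot K[h],p^\top\dot\Lambda[h])$. If $t\in\cT_{\CC}$ gives the pair $(\kappa,\psi)$, then $J(v)t$ has blocks $-q\psi$ and $p\kappa$. The complex conjugate of $M^{-1}J(v)t$ again lies in $\cT_{\CC}$. By \eqref{eq:Minv}, it gives the pair $(\Phi_0+\Phi_1)(\kappa,\psi)$, where
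\[
 \Phi_0(\kappa,\psi)=(-a\bar\psi,\ b\bar\kappa),\qquad
 \Phi_1(\kappa,\psi)=(c\bar\kappa,\ \bar c\bar\psi).
\]
These two maps commute, and $(\Phi_0+\Phi_1)(\Phi_0-\Phi_1)=-(ab+|c|^2)I$. The graph is finite dimensional and invariant under the invertible map $\Phi_0+\Phi_1$. It is therefore invariant under the inverse, hence under $\Phi_0-\Phi_1$, and hence under $\Phi_0$. This says that $\sj_{\theta'}\cR\subseteq\cR$ and $\sj_{\theta'}^2=-(b/a)I$.

Replacing $(p,q)$ by $(sp,q/s)$ for a suitable $s>0$, we may assume that $\sj=\sj_\theta$ satisfies $\sj^2=-I$. From now on, matrices without a subscript are evaluated at $\theta$.

\emph{Step 2: a variation with fixed gain.}
Let $\cE$ be the space of $\lambda\in\R^n$ such that $B[v']^\top\lambda=0$ for all $v'\in\cN$ and $B[h_\kappa]^\top\lambda\in\CC q$ for all $\kappa\in\cR$. By \eqref{eq:harmless} and \eqref{eq:Psi}, $\cE$ contains the columns of $\Lambda_{\theta'}$ for every $\theta'\in\cS$. Define $\ell_\kappa\in\cE_{\CC}$ by
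\[
 B[h_\kappa]^\top\lambda=-q\,\ell_\kappa^\top P^{-1}\lambda\qquad\text{for all }\lambda\in\cE.
\]
Then
\begin{equation}\label{eq:Psi-linear}
 \Psi_{\theta'}(\kappa)=\ell_\kappa^\top P^{-1}\Lambda_{\theta'},\qquad\theta'\in\cS.
\end{equation}
We claim that for each $\kappa\in\cR$, with $\kappa'=\sj\kappa$, there is $k\in(\ker DK_\theta)_{\CC}$ such that
\begin{equation}\label{eq:vertical}
 \dot\Lambda[k]=\bar\ell_\kappa\bar\kappa+\ell_{\kappa'}\kappa'.
\end{equation}

Extend $v$ to an analytic complex invisible field. Choose $h$ with $q^\top\dot K[h]=\kappa$, and put $z_\kappa=-\frac12D^2v[h,h]$. Differentiating $\cZ v=0$ twice gives
\[
 \cZ D^2v[h,h]=2B[\dot v[h]]\dot K[h]+B[v]D^2K[h,h].
\]
Since $\dot v[h]-h_\kappa\in\cN_{\CC}$, it follows that
\begin{equation}\label{eq:zkappa}
 \lambda^\top\cZ z_\kappa=\lambda^\top P^{-1}\ell_\kappa\kappa\qquad\text{for all }\lambda\in\cE.
\end{equation}
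In particular $\Lambda^\top\cZ z_\kappa=\Psi(\kappa)^\top\kappa=(\sj\kappa)^*\kappa$. For $z=\bar z_\kappa+z_{\kappa'}$ we obtain
\[
 \Lambda^\top\cZ z=\kappa'^\top\bar\kappa-\bar\kappa^\top\kappa'.
\]
This matrix is skew-symmetric, so $\dot P[z]=0$ by \eqref{eq:DP}.

Decompose $\dot y[z]$ according to $\cT=\cT_1\oplus\cT_0$. Its first component is $\dot y[z']$, where $z'$ is a complex linear combination of vectors $h'$ from Lemma~\ref{lem:transport}. Thus $\dot P[z']=0$, and $\lambda^\top\cZ z'=0$ for $\lambda\in\cE$. Put $k=z-z'$. Since $U_0=\{0\}$, elements of $\cT_0$ have zero upper block, so $\dot K[k]=0$. As also $\dot P[k]=0$, we have $\dot\Lambda[k]=P\cZ k$. By \eqref{eq:zkappa}, the two sides of \eqref{eq:vertical} agree after multiplication by $\lambda^\top P^{-1}$ for any $\lambda\in\cE$. Both sides have columns in $\cE_{\CC}$, the left side because the real and imaginary parts of $k$ are tangent to $\cS$. This proves \eqref{eq:vertical}.

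\emph{Step 3: choice of $\kappa$.}
On $\cR$, use the Hermitian inner product
\[
 (\eta,\eta')=\eta\eta'^*+(\sj\eta')(\sj\eta)^*.
\]
It satisfies $(\sj\eta,\sj\eta')=(\eta',\eta)$, and hence $(\sj\eta,\eta)=0$. Write it as $(\eta,\eta')=\eta H\eta'^*$ with a Hermitian $n\times n$ matrix $H$. The form $\chi(\eta,\eta')=\eta(H+\bar H)\eta'^\top$ is symmetric and bilinear.

Fix a nonzero $\eta\in\cR$. For $\kappa=\gamma\eta+\delta\,\sj\eta$,
\[
 \chi(\kappa,\sj\kappa)=(|\gamma|^2-|\delta|^2)\chi(\eta,\sj\eta)
 -\gamma\bar\delta\,\chi(\eta,\eta)+\bar\gamma\delta\,\chi(\sj\eta,\sj\eta).
\]
The right side is a real-linear function, with values in $\CC$, of the point $(|\gamma|^2-|\delta|^2,\gamma\bar\delta)$. This point ranges over all of $\R\times\CC$, so the function vanishes for some $(\gamma,\delta)\ne(0,0)$. We can thus choose $\kappa$ with $(\kappa,\kappa)=1$ and $\chi(\kappa,\kappa')=0$, where $\kappa'=\sj\kappa$. The columns $\xi=H\kappa^*$ and $\xi'=H\kappa'^*$ then satisfy
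\begin{equation}\label{eq:frame}
 \kappa\xi=\kappa'\xi'=1,\qquad \kappa\xi'=0,\qquad
 \kappa'\bar\xi+\kappa\bar\xi'=0,
\end{equation}
and $(\sj\eta')\xi'=\overline{\eta'\xi}$ for all $\eta'\in\cR$.

\emph{Step 4: contradiction.}
By Step~1 and \eqref{eq:frame}, $(\sj_{\theta'}^2\kappa)\xi'=0$ on $\cS$. Differentiate at $\theta$ along a real vector $k\in\ker DK_\theta$, and denote the derivative of $\sj_{\theta'}$ by $\sj_k$. This gives $(\sj_k\kappa')\xi'+\overline{(\sj_k\kappa)\xi}=0$. By \eqref{eq:Psi-linear}, this is
\[
 \ell_{\kappa'}^*P^{-1}\dot\Lambda[k]\,\xi'+\ell_\kappa^\top P^{-1}\dot\Lambda[k]\,\bar\xi=0.
\]
The last identity is linear in $k$, so it holds on $(\ker DK_\theta)_{\CC}$. Substitute \eqref{eq:vertical}, put $\zeta=\ell_\kappa^\top P^{-1}\ell_{\kappa'}$, and take real parts:
\[
 \ell_\kappa^*P^{-1}\ell_\kappa+\ell_{\kappa'}^*P^{-1}\ell_{\kappa'}
 +\re\bigl[\zeta(\kappa'\bar\xi+\kappa\bar\xi')\bigr]=0.
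\]
The last term vanishes by \eqref{eq:frame}. Thus $\ell_\kappa=0$, so $\sj\kappa=0$, contrary to $\sj^2=-I$.
\end{proof}

\section{Generic State Costs}\label{app:generic}
\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Regard all matrices as analytic functions of $(\theta,Q)$ on the connected set $\Theta\times\{Q\succ0\}$. Outside a closed null set, $A_\theta\ne0$ and the maps $\cZ_\theta$ and $(\cZ_\theta,DK_\theta)$ on $\R^d$ have maximal rank. Suppose CI holds at such a pair. Then it holds at all nearby pairs. The proof of Lemma~\ref{lem:transport} therefore applies when $h$ is any direction in $(\theta,Q)$, with $h'$ still in $\R^d$. Let $\cT$ now denote the space of derivatives of $y$ in all these directions.

For a direction $\dot Q$ with $\theta$ fixed, \eqref{eq:DARE} gives $\dot P-F^\top\dot PF=\dot Q$. Hence $\dot P$ can be any symmetric matrix. As in \eqref{eq:Dy}, the blocks of $M\dot y$ are then $0$ and $P^{-1}\dot PF$.

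Suppose $v\in\cN$ and $\Delta=B[v]\ne0$. We have $\Lambda\ne0$, since otherwise $F=0$, $K=0$ and $A=0$. Choose $\lambda\in\R^n$ with $\rho=\lambda^\top\Lambda\ne0$, and set
\[
 \cH=\{\zeta\in\ran J(v)\subseteq\R^{m+n}:\zeta\rho\in M\cT\}.
\]
For $p\in\ran\Delta$, take $\dot P=P(p\lambda^\top+\lambda p^\top)P$. By \eqref{eq:harmless}, $P^{-1}\dot PF=p\rho$. Thus $\cH$ contains $\{0\}\times\ran\Delta$.

By Lemma~\ref{lem:transport}, $J(v)M^{-1}$ maps $\cH$ to itself. It is injective there: if $\zeta\in\ran J(v)$ and $J(v)M^{-1}\zeta=0$, then $\zeta^\top M^{-1}\zeta=0$ by skewness, and \eqref{eq:positive} gives $\zeta=0$. It is therefore onto $\cH$, so $\zeta\rho\in J(v)\cT$ for every $\zeta\in\cH$. By the last claim of Lemma~\ref{lem:transport}, an element of $\cH$ with zero lower block is zero.

Now let $p\in\ran\Delta$ be nonzero. By \eqref{eq:Minv}, $\cH$ contains
\[
 J(v)M^{-1}\col0p-\col0{\Delta\Gamma_2p}=\col{-\Delta^\top\Gamma_3p}0.
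\]
So $\Delta^\top\Gamma_3p=0$, which implies $p^\top\Gamma_3p=0$ and contradicts $\Gamma_3\succ0$. Hence $B[v]=0$ for every $v\in\cN$. Then $A[v]=B[v]K=0$ as well, and $\cN=\cD$. The converse implication holds at every parameter.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AW} K.~J. \AA str\"om and B.~Wittenmark. On self tuning regulators. \emph{Automatica}, 9:185--199, 1973.
\bibitem{LKS} W.~Lin, P.~R. Kumar, and T.~I. Seidman. Will the self-tuning approach work for general cost criteria? \emph{Systems \& Control Letters}, 6:77--85, 1985.
\bibitem{Polderman} J.~W. Polderman. On the necessity of identifying the true parameter in adaptive LQ control. \emph{Systems \& Control Letters}, 8:87--91, 1986.
\bibitem{vS} J.~H. van Schuppen. Tuning of Gaussian stochastic control systems. \emph{IEEE Transactions on Automatic Control}, 39:2178--2190, 1994.
\bibitem{AS} Y.~Abbasi-Yadkori and C.~Szepesv\'ari. Regret bounds for the adaptive control of linear quadratic systems. In \emph{Conference on Learning Theory}, 2011.
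\bibitem{SF} M.~Simchowitz and D.~J. Foster. Naive exploration is optimal for online LQR. In \emph{International Conference on Machine Learning}, 2020.
\bibitem{CCK} A.~Cassel, A.~Cohen, and T.~Koren. Logarithmic regret for learning linear quadratic regulators efficiently. In \emph{International Conference on Machine Learning}, 2020.
\bibitem{FTM} M.~K. Shirani Faradonbeh, A.~Tewari, and G.~Michailidis. On adaptive linear--quadratic regulators. \emph{Automatica}, 117:108982, 2020.
\bibitem{JP} Y.~Jedra and A.~Proutiere. Minimal expected regret in linear quadratic control. In \emph{International Conference on Artificial Intelligence and Statistics}, 2022.
\bibitem{Liu} Z.~Liu. Controller identifiability: The boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063, 2026.
\bibitem{ZS} I.~Ziemann and H.~Sandberg. On uninformative optimal policies in adaptive LQR with unknown B-matrix. In \emph{Learning for Dynamics and Control}, 2021.
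\bibitem{Liu2} Z.~Liu. Minimax regret rates for adaptive LQG control on fixed parameter sets. arXiv:2611.01739, 2026.
\bibitem{VZL} L.~Vignola, M.~Zeilinger, and B.~D. Lee. Polylogarithmic regret via certainty equivalence in degenerate LQR. arXiv:2611.21927, 2026.
\bibitem{HN} P.~Hartman and L.~Nirenberg. On spherical image maps whose Jacobians do not change sign. \emph{American Journal of Mathematics}, 81:901--920, 1959.
\bibitem{Ferus} D.~Ferus. Totally geodesic foliations. \emph{Mathematische Annalen}, 188:313--316, 1970.
\bibitem{Kob} S.~Kobayashi. \emph{Transformation Groups in Differential Geometry}. Springer, 1972.
\bibitem{OT} V.~Ovsienko and S.~Tabachnikov. On fibrations with flat fibres. \emph{Bulletin of the London Mathematical Society}, 45:625--632, 2013.
\end{thebibliography}

\end{document}
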